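\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\T{\mathcal{T}_N}
\def\F{\mathcal{F}}
\def\tr{\operatorname{tr}}
\def\pen{\operatorname{pen}}
\def\KL{\operatorname{KL}}
\def\argmin{\operatorname*{arg\,min}}
\let\hat\widehat

\title{Graph-Valued Regression at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In graph-valued regression, the graphical model of a response
$Y\in\mathbb{R}^p$ changes with a covariate $X\in[0,1]^d$. The Go-CART
estimator of Liu, Chen, Lafferty and Wasserman fits a precision matrix on each
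leaf of a dyadic tree. Against trees with $m$ leaves and precision matrices of
$\ell_1$-norm at most $L$, their oracle inequality has remainder
$Lm^{3/2}/\sqrt n$, up to logarithms. We show that a combination of two trees
has remainder $\min\{L\sqrt{m/n},\,L^2m/n\}+Lm/n$, up to logarithms. The
leading constant is still one and the moment conditions are the same. The
remainder also adapts to sparse graphs, with no Gaussian, eigenvalue or
incoherence assumption. For bounded responses in high dimensions we prove a
matching lower bound, which shows that the minimax excess risk is of order
$L\sqrt{m\log p/n}+Lm\log d/n$.
\end{abstract}

\tableofcontents

\section{Introduction}

Consider a response $Y\in\mathbb{R}^p$ observed together with a covariate
$X\in[0,1]^d$. If $Y$ is Gaussian given $X=x$, the nonzero entries of its
precision matrix form a graph $G(x)$. Liu, Chen, Lafferty and Wasserman
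\cite{LCLW} gave the name \emph{graph-valued regression} to the estimation of
$G(x)$. Their method, Go-CART, partitions the covariate space by a dyadic tree
and fits an $\ell_1$-constrained Gaussian model on each leaf.

The main theorem of \cite{LCLW}, their Theorem 4.1, uses moment conditions
only. It compares the negative log-likelihood risk of Go-CART with that of any
tree having $m$ leaves and precision matrices of elementwise $\ell_1$-norm at
most $L$. For large $n$, with probability $1-\delta$, the difference is at most
a constant times
\begin{equation}\label{eq:old}
Lm\sqrt{\frac{m\log(2d)+\log(p/\delta)}{n}} .
\end{equation}
We prove that under the same conditions, and still with leading constant one,
this can be replaced by
\begin{equation}\label{eq:new}
\min\Bigl\{L\sqrt{\frac mn},\ \frac{L^2m}{n}\Bigr\}+\frac{Lm\log(2d)}{n},
\end{equation}
up to logarithmic factors in $n$, $m$, $p$ and $1/\delta$. The first entry of
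the minimum gains a factor $m$ over \eqref{eq:old}, and the second is the
square of the first. If the competing graphs have degree at most $k$, and row
sums and conditional fourth moments are bounded, the minimum can also be
replaced by $(k+1)pm/n$. This holds even when $p$ is much larger than $n$.

We study two estimators, both modifications of the held-out form of Go-CART.
The first is a single tree. The second combines this tree with one more, and it
is the one that attains \eqref{eq:new} with leading constant one.
Section~\ref{sec:gvr} fixes the problem and reviews earlier work, and
Section~\ref{sec:est} defines the estimators. Section~\ref{sec:theory} states
the oracle inequalities and the minimax lower bounds. All proofs are in the
appendix.

\section{Graph-Valued Regression}\label{sec:gvr}

For $\theta=(\mu,\Omega)$ with $\mu\in\mathbb{R}^p$ and $\Omega\succ0$, and for
a function $f(x)=(\mu(x),\Omega(x))$, the loss and the risk are
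\[
\ell(\theta;y)=(y-\mu)^T\Omega(y-\mu)-\log|\Omega|,
\qquad R(f)=\E\,\ell(f(X);Y).
\]
This is the risk used in \cite{LCLW}. It is minimized by the conditional mean
and precision of $Y$, whether or not $Y$ is Gaussian. We write
$r_i(\Omega)=\sum_j|\Omega_{ij}|$ for the row sums,
$\|\Omega\|_1=\sum_ir_i(\Omega)$, and $\|\cdot\|_\infty$ for the largest
absolute entry. The letters $C$ and $c$ denote positive universal constants
whose values may change. Three groups of earlier results bear on the problem.

\medskip\noindent
{\bf Partition Estimators.} Oracle inequalities for dyadic classification trees
are given in \cite{SN,BSRM}. For scalar regression trees, remainders of order
$m/n$ up to logarithms are known with a leading constant larger than one
\cite{CG,XGT}. The closest later result that we know is that of Cohen and Le
Pennec \cite{CL} on partition-based conditional densities. It bounds a
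Jensen--Kullback--Leibler divergence, which is weaker than the log-likelihood
risk. Its leading constant exceeds one, and its remainder grows with the model
dimension. We know of no improvement of \eqref{eq:old} in its own setting, and
of no lower bound there.

\medskip\noindent
{\bf Sparse Precision Estimators.} Without covariates, the graphical lasso
(glasso) has fast rates when the true precision matrix is sparse. The standard
analyses assume either a bounded spectrum and more observations than edges
\cite{RBLZ,JG}, or an incoherence condition \cite{RWRY}. Extensions to
covariates assume smooth \cite{ZLW} or linear \cite{ZL} dependence on $x$. A
leaf of a tree pools different distributions, and its precision matrix need not
be sparse or well conditioned. We therefore need a bound that involves only the
competitor. We derive it from the first-order optimality condition, a route to
leading constant one taken from \cite{KLT}.

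\medskip\noindent
{\bf Aggregation Estimators.} Selecting one member of a dictionary does not in
general give both a fast rate and leading constant one. For squared loss,
combining two members does \cite{Aud,GL}. Our two-step rule follows the greedy
$Q$-aggregation of Dai, Rigollet and Zhang \cite{DRZ}; see \cite{LR} for
strongly convex Lipschitz losses and \cite{ZLiu} for exponential weighting of
precision matrices. These methods average linearly. For the present loss a
linear average gives a curvature constant of order $L^2$. We use a nonlinear
average that reduces it to $L$, and this yields the optimal last term of
\eqref{eq:new}.

\section{Two-Tree Go-CART}\label{sec:est}

We observe $2n$ independent copies of $(X,Y)$, with $n\ge2$. They are divided
into a training sample $\mathcal{D}_1=\{(x_l,y_l)\}_{l=1}^n$ and a validation
sample $\mathcal{D}_2=\{(x_l',y_l')\}_{l=1}^n$. The procedure takes a radius
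$L$, a level $\delta\in(0,1)$ and a clipping level $\tau$ with
$\tau^2L\ge p$. We write $\bar y$ for the vector $y$ with each coordinate
clipped to $[-\tau,\tau]$, a standard device for heavy tails \cite{FWZ}.

\subsection{Dyadic Partitioning Trees}

A dyadic partitioning tree is grown from $[0,1]^d$ by repeatedly bisecting a
cell along one coordinate. For $N=2^K$, let $\T$ be the set of such trees whose
cells have all sides at least $1/N$. A tree $T$ has leaf set $\Pi(T)$ and
$m_T=|\Pi(T)|$ leaves. Put $\Lambda_L=\{\Omega\succ0:\|\Omega\|_1\le L\}$. Let
$\F_L(T)$ be the set of functions that take a constant value
$(\mu_A,\Omega_A)\in\mathbb{R}^p\times\Lambda_L$ on each $A\in\Pi(T)$. This
contains the class of \cite{LCLW}, in which the means are also bounded.

\subsection{Estimation Within a Cell}

Suppose that a cell $A$ contains $n_A$ training points, and put
\[
a_A=\frac1{n_A}\log\frac{32p^2n}{\delta n_A}.
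\]
If $n_A=0$ or $a_A>1$, set $\hat\theta_A=(0,\tau^{-2}I_p)$. Otherwise let
$\hat\mu_A$ and $S_A$ be the sample mean and covariance (with divisor $n_A$) of
the clipped training responses in $A$. Let
$\hat\nu_A=\max_j n_A^{-1}\sum_{l:x_l\in A}\bar y_{lj}^4$, and set
$\hat\theta_A=(\hat\mu_A,\hat\Omega_A)$, where
\begin{equation}\label{eq:glasso}
\hat\Omega_A=\argmin_{\Omega\in\Lambda_L}
\bigl\{\tr(S_A\Omega)-\log|\Omega|+\lambda_A\|\Omega\|_1\bigr\},
\qquad \lambda_A=28\bigl(\sqrt{\hat\nu_Aa_A}+\tau^2a_A\bigr).
\end{equation}
For $T\in\T$, let $\hat g_T\in\F_L(T)$ equal $\hat\theta_A$ on each leaf $A$.

\subsection{Selecting and Combining Two Trees}

\begin{definition}\label{def:mid}
For $\theta_1=(\mu_1,\Omega_1)$ and $\theta_2=(\mu_2,\Omega_2)$, put
$H=(\Omega_1+\Omega_2)/2$ and $D=(\Omega_1-\Omega_2)/2$. Let $W$ be diagonal
with entries $w_i=(r_i(\Omega_1)+r_i(\Omega_2))/2$. The \emph{corrected
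midpoint} $\theta_1\oplus\theta_2=(\mu_\oplus,\Omega_\oplus)$ is
\[
\mu_\oplus=\argmin_{\|\mu\|_\infty\le\tau}
\sum_{i=1}^2(\mu-\mu_i)^T\Omega_i(\mu-\mu_i),
\qquad \Omega_\oplus=H-\tfrac14DW^{-1}D .
\]
Its \emph{gain} at $y$ is
$\gamma(\theta_1,\theta_2;y)=\frac12\ell(\theta_1;y)+\frac12\ell(\theta_2;y)
-\ell(\theta_1\oplus\theta_2;y)$.
\end{definition}

The correction imitates the matrix geometric mean
$H-\frac12DH^{-1}D+\cdots$, which is the midpoint in the geodesic convexity of
Gaussian likelihoods \cite{Wie}. Using the diagonal matrix $W$ in place of $H$
keeps control of sparsity. Lemma~\ref{lem:mid} shows that
$\Omega_\oplus\succ0$, and that the squared difference of the two losses is at
most $300\tau^2L$ times the gain. The plain average $H$ does not have this
property. For zero means, $y=\mathbf 1$ and
$\Omega_{1,2}=I_p\pm\epsilon\mathbf 1\mathbf 1^T/p$ with $\epsilon$ small, the
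corresponding ratio is of order $p^2$, while $L=2p$.

\begin{definition}\label{def:est}
Let $\pen(T)=4000\,\tau^2L\,m_T\log(8d)/n$, and put
\[
\hat R_{\rm out}(T)=\frac1n\sum_{l=1}^n\ell(\hat g_T(x_l');\bar y_l'),\qquad
\hat\Gamma(T,T')=\frac1n\sum_{l=1}^n
\gamma(\hat g_T(x_l'),\hat g_{T'}(x_l');\bar y_l').
\]
Choose
\begin{align*}
\hat T_1&\in\argmin_{T\in\T}\bigl\{\hat R_{\rm out}(T)+\pen(T)\bigr\},\\
\hat T_2&\in\argmin_{T\in\T}
\bigl\{\hat R_{\rm out}(T)+\pen(T)-\hat\Gamma(\hat T_1,T)\bigr\}.
\end{align*}
The \emph{one-tree estimator} is $\hat g=\hat g_{\hat T_1}$. The
\emph{two-tree estimator} is
$\hat f(x)=\hat g_{\hat T_1}(x)\oplus\hat g_{\hat T_2}(x)$.
\end{definition}

Both criteria are sums over the leaves of $T$. Each is therefore minimized by
one pass of the dynamic program of \cite{BSRM} over the at most $2n(K+1)^d$
occupied cells. Dyadic intervals are nested or disjoint, so the common
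refinement of $\hat T_1$ and $\hat T_2$ is again in $\T$, and $\hat f$ is
constant on its leaves. The precision matrices of $\hat f$ lie in
$\Lambda_{5L/4}$. Their edges join only vertices within distance two in the
union of the two glasso graphs.

\section{Theoretical Properties}\label{sec:theory}

We make one assumption on the distribution. It concerns the marginal law of
each coordinate of $Y$.

\begin{assumption}\label{ass}
For every $j$, $\E[Y_j^2\,I(|Y_j|>\tau)]\le\tau^2/n$.
\end{assumption}

This holds if $\|Y\|_\infty\le\tau$. It holds with $\tau=\sigma n^{1/q}$ if
$\E|Y_j|^q\le\sigma^q$ for some $q\ge2$. Since $ze^{-z}$ decreases for
$z\ge1$, it holds with $\tau^2=\sigma^2\log(2n)$ if
\begin{equation}\label{eq:subg}
\max_j\E\exp(Y_j^2/\sigma^2)\le2 .
\end{equation}
The conditions of \cite{LCLW} imply \eqref{eq:subg}. There the means are
bounded by $B$, and their Assumption 4.2, applied to the whole covariate space,
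gives $\operatorname{Var}(Y_j)\le v_1$ and
$\E|Y_j^2-\E Y_j^2|^q\le q!\,M_2^{q-2}v_2/2$ for all integers $q\ge2$. Summing
the exponential series gives \eqref{eq:subg} with
$\sigma^2=C(B^2+v_1+\sqrt{v_2}+M_2)$.

The convention $\tau^2L\ge p$ loses nothing. If $p/e^2\le\tau^2L<p$, we may
raise $L$ to $p/\tau^2$ at the cost of a constant. If $\tau^2L<p/e^2$, the
fixed choice $(0,\tau^{-2}I_p)$ has risk at most
$2p+p\log\tau^2\le p\log(p/L)$, and every member of $\F_L(T)$ has risk at least
$p\log(p/L)$.

We measure the complexity of a matrix at noise level $\eta$ by
\[
\Psi(\Omega,\eta)=\sum_{i,j}
\min\bigl\{\eta|\Omega_{ij}|,\ \eta^2r_i(\Omega)r_j(\Omega)\bigr\}.
\]
On $\Lambda_L$ it is at most $\min\{\eta L,\eta^2L^2\}$. For a cell $A$ with
$\pi_A=\P(X\in A)>0$, let
\[
\nu_A=\max_j\E[\bar Y_j^4\mid X\in A],\qquad
t_A=\log\frac{64p^2}{\delta\pi_A},\qquad
\eta_A=\sqrt{\frac{\nu_At_A}{n\pi_A}} .
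\]
For $f\in\F_L(T)$ define
\[
\Phi(T,f)=\sum_{A\in\Pi(T):\ \pi_A\ge1/n}\pi_A\Psi(\Omega_A,\eta_A)
+\frac{\tau^2L\,m_T\log(npd/\delta)}{n}.
\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every $n\ge2$, the two-tree estimator satisfies
\[
R(\hat f)\le\inf_{T\in\T}\ \inf_{f\in\F_L(T)}\bigl\{R(f)+C\,\Phi(T,f)\bigr\}
\]
with probability at least $1-\delta$.
\end{theorem}

\begin{corollary}\label{cor}
Let $f\in\F_L(T)$ and $m=m_T$.
\begin{enumerate}
\item[(a)] Under \eqref{eq:subg}, with $\tau^2=\sigma^2\log(2n)$, the remainder
$\Phi(T,f)$ is at most $C$ times
\begin{multline*}
\min\Bigl\{\sigma^2L\log(em)\sqrt{\frac{m\log(emp/\delta)}n},\
\frac{\sigma^4L^2m\log^2(en)\log(np/\delta)}n\Bigr\}\\
+\frac{\sigma^2Lm\log(2n)\log(npd/\delta)}n .
\end{multline*}
\item[(b)] If $\E[Y_j^4\mid X]\le\nu$ for all $j$, then $\Phi(T,f)$ is at most
$C$ times
\[
\min\Bigl\{L\sqrt{\frac{\nu m\log(emp/\delta)}n},\
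\frac{\nu L^2m\log(np/\delta)}n\Bigr\}+\frac{\tau^2Lm\log(npd/\delta)}n .
\]
\item[(c)] If every row of every $\Omega_A$ has row sum at most $M$ and at most
$k$ nonzero off-diagonal entries, then $L^2$ may be replaced by $M^2(k+1)p$ in
(a) and (b).
\end{enumerate}
\end{corollary}

Part (a) is the precise form of \eqref{eq:new}. For fixed $\sigma$ it is at
most a constant times \eqref{eq:old}, for every tree, once
$n\ge\log^2(2n)\log(pd/\delta)$. Exponential moments are not essential. If only
$\E Y_j^4\le\sigma^4$, then $\pi_A\nu_A\le\sigma^4$, and $\tau=\sigma n^{1/4}$
gives a remainder $\sigma^2Lm/\sqrt n$ up to logarithms. In (c), sparsity is a
property of the competitor, and the estimator does not use $k$.

The gain in $m$ changes nonparametric rates. Suppose that the conditional mean
and precision depend on $d_0$ unknown coordinates of $x$, and that the Gaussian
laws they define at $x$ and $x'$ have Kullback--Leibler divergence
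$O(p\|x-x'\|_\infty^{2\alpha})$. Suppose also that \eqref{eq:subg} holds and
that the conditional precision matrices are as in (c), with $\sigma,M,k$ fixed,
$L=Mp$ and $N\ge n$. A regular tree with $m$ leaves then has approximation
error $O(pm^{-2\alpha/d_0})$. Up to logarithms, Theorem~\ref{thm:main} gives
excess risk $p\,n^{-2\alpha/(2\alpha+d_0)}$, whereas \eqref{eq:old} gives
$p\,n^{-2\alpha/(4\alpha+3d_0)}$.

A single tree has the same remainder, with a larger constant on the
approximation error. Let $R^\circ$ be the infimum of $R$ over
$\bigcup_{T\in\T}\F_{5L/4}(T)$.

\begin{theorem}\label{thm:one}
Under Assumption~\ref{ass}, the one-tree estimator satisfies
\[
R(\hat g)-R^\circ+\tfrac14\pen(\hat T_1)\le
\inf_{T\in\T}\ \inf_{f\in\F_L(T)}\bigl\{3(R(f)-R^\circ)+C\,\Phi(T,f)\bigr\}
\]
with probability at least $1-\delta$.
\end{theorem}

The held-out bound of \cite[Theorem 4.2]{LCLW} has the complexity of the
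selected tree on its right side. Here that term is on the left, so the right
side is deterministic and also bounds the size of $\hat T_1$. If the
conditional mean and precision form a member $f^*$ of some $\F_L(T^*)$, then
$R^\circ=R(f^*)$ and the right side is at most $C\Phi(T^*,f^*)$.

We now turn to optimality. For a class $\F$, let $\mathcal{E}(\F)$ be the
infimum of the numbers $z\ge0$ for which some estimator $\tilde f$ satisfies
\[
\P\Bigl(R(\tilde f)-\inf_{f\in\F}R(f)>z\Bigr)\le\frac18
\]
under every law of $(X,Y)$ with $\|Y\|_\infty\le1$. The estimator need not be a
tree or obey any norm constraint. Let $\F_{m,L}$ be the union of the classes
$\F_L(T)$ with $m_T\le m$. Let $\mathcal{S}_{m,M,k}\subset\F_{m,Mp}$ be the
subclass described in Corollary~\ref{cor}(c).

\begin{theorem}\label{thm:minimax}
Let $p\ge64$, $d\ge2$, $2\le m\le N$, $1\le k\le p$ and $L=Mp$ with $M\ge4$.
Assume that $n\ge m\max\{\log^2p,\ M^2\log p,\ M\log d\}$.
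\begin{enumerate}
\item[(a)] If $M^2n\le p^{3/2}$, then, up to universal constants,
\[
\mathcal{E}(\F_{m,L})\asymp L\sqrt{\frac{m\log p}n}+\frac{Lm\log d}n .
\]
\item[(b)] If $M^2n\le p^{3/2}$, then, up to constants depending only on $M$,
\[
\mathcal{E}(\mathcal{S}_{m,M,k})\asymp
p\min\Bigl\{\sqrt{\frac{m\log p}n},\ \frac{km\log p}n\Bigr\}+\frac{pm\log d}n .
\]
\item[(c)] With no upper restriction on $n$,
\[
\mathcal{E}(\F_{m,L})\ge
c\min\Bigl\{p\sqrt{\frac mn},\ \frac{p^2m}n\Bigr\}+c\,\frac{Lm\log d}n .
\]
\end{enumerate}
The two-tree estimator with $\tau=1$ and $\delta=1/8$ attains the rates in (a)
and (b).
\end{theorem}

For bounded $M$, part (c) matches Corollary~\ref{cor}(b) up to a factor
$\log(np)$. The laws in the lower bounds are bounded, and the competitors have
mean zero, so these bounds also apply under the moment conditions of
\cite{LCLW}. Under those conditions Corollary~\ref{cor}(a) is therefore optimal
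up to logarithmic factors in the range of (a), and in the range of (c) when $M$
is bounded.

\section{Conclusions}

Two passes of dynamic programming over glasso fits give an oracle inequality
with leading constant one. Its remainder is polynomially smaller than that of
\cite{LCLW}, adapts to sparsity, and has the minimax order in $n,m,p,d$ and $L$
in the range of Theorem~\ref{thm:minimax}(a). The results concern the
estimators of Definition~\ref{def:est}, not the original penalized Go-CART, and
they bound risk rather than errors in edge recovery. We have not optimized the
constants, or determined the exact logarithmic factors for unbounded responses.
As for the exact estimators of \cite{LCLW}, the computation is exponential in
$d$. Greedy tree growth is not covered by our analysis.

\appendix
\section{Proofs of Technical Results}

Dividing $Y$ by $\tau$ replaces $L$ by $\tau^2L$ and shifts all losses by the
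same constant. It commutes with the procedure and leaves $\Phi$ unchanged. In
Sections~\ref{app:main} and~\ref{app:one} we therefore take $\tau=1$ and
$L\ge p$. We write $\bar R(f)=\E\,\ell(f(X);\bar Y)$.

We use the following elementary facts. By diagonal dominance, every symmetric
$G$ satisfies $G\preceq\operatorname{diag}(r_i(G))$. If $0\prec G\preceq G'$
and $\Delta$ is symmetric, then replacing one factor at a time gives
\begin{equation}\label{eq:mono}
\tr(G^{-1}\Delta G^{-1}\Delta)\ge\tr(G'^{-1}\Delta G'^{-1}\Delta).
\end{equation}
For $\Omega\in\Lambda_L$ we have $\log|\Omega|\le\tr\Omega\le L$ and
$v^T\Omega v\le L\|v\|_\infty^2$. Finally, Bernstein's inequality
\cite[Theorem 2.10]{BLM} states that if $|U|\le b$, the average $U_n$ of $n$
independent copies of $U$ satisfies
\begin{equation}\label{eq:bern}
\P\Bigl(\E U-U_n>\sqrt{2\,\E U^2\,s/n}+2bs/(3n)\Bigr)\le e^{-s}.
\end{equation}

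\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Call $(\mu,\Omega)$ \emph{admissible} if $\|\mu\|_\infty\le1$,
$\Omega\in\Lambda_L$ and $\log|\Omega|\ge-6p$. Every $\hat\theta_A$ is
admissible. This is clear for $(0,I_p)$. In the other case $\lambda_A\le56$,
and comparison with $I_p/(1+\lambda_A)$ in \eqref{eq:glasso} gives
$-\log|\hat\Omega_A|\le p+p\log57\le6p$. For admissible $\theta$ and
$\|y\|_\infty\le1$,
\begin{equation}\label{eq:range}
-L\le\ell(\theta;y)\le10L .
\end{equation}

\begin{lemma}\label{lem:mid}
Let $\theta_1,\theta_2$ be admissible, let $\|y\|_\infty\le1$, and put
$\gamma=\gamma(\theta_1,\theta_2;y)$. Then $\Omega_\oplus\succ0$,
$r_i(\Omega_\oplus)\le\frac54w_i$ for all $i$, $0\le\gamma\le11L$, and
\[
\bigl(\ell(\theta_1;y)-\ell(\theta_2;y)\bigr)^2\le300L\gamma .
\]
\end{lemma}

\begin{proof}
Both $r_i(H)$ and $r_i(D)$ are at most $w_i$. Hence
\[
r_i(\Omega_\oplus)\le w_i+\tfrac14\sum_j|D_{ij}|\,r_j(D)/w_j\le\tfrac54w_i .
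\]
Let $e_1,\dots,e_p$ be the eigenvalues of $E=H^{-1/2}DH^{-1/2}$. They lie in
$(-1,1)$ because $H\pm D\succ0$. Put
\begin{equation}\label{eq:J}
J=\log|H|-\tfrac12\log|\Omega_1|-\tfrac12\log|\Omega_2|
=-\tfrac12\sum_i\log(1-e_i^2)\ge\tfrac12\sum_ie_i^2 .
\end{equation}
Admissibility gives $J\le7L$. Since $H\preceq W$,
\[
H\succeq\Omega_\oplus\succeq H^{1/2}(I_p-E^2/4)H^{1/2}\succ0 .
\]
By concavity, $\log(1-z/4)\ge\frac14\log(1-z)$ on $[0,1)$. Therefore
$\log|H|-J/2\le\log|\Omega_\oplus|\le L$. The upper bound and \eqref{eq:range}
give $\gamma\le11L$.

Put $q_i(z)=(z-\mu_i)^T\Omega_i(z-\mu_i)$, and
\[
u=y-\mu_\oplus,\qquad\beta=\tfrac12(q_1+q_2)(\mu_\oplus),\qquad
Q=u^TDW^{-1}Du .
\]
The point $\mu_\oplus$ minimizes $q_1+q_2$ over a convex set containing $y$,
so $\frac12(q_1+q_2)(y)\ge\beta+u^THu$. It follows that
\begin{equation}\label{eq:gain}
\gamma\ge\beta+Q/4+J/2\ge0 .
\end{equation}

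We bound the difference of the losses in three parts. First,
\[
q_i(y)-u^T\Omega_iu=(\mu_\oplus-\mu_i)^T\Omega_i(2y-\mu_i-\mu_\oplus),
\]
and the last vector has sup norm at most $4$. By the Cauchy--Schwarz
inequality,
\[
\sum_{i=1}^2|q_i(y)-u^T\Omega_iu|
\le4\sqrt L\sum_{i=1}^2\sqrt{q_i(\mu_\oplus)}\le8\sqrt{L\beta}.
\]
Second, $u^TWu\le4L$, so
\[
|u^T(\Omega_1-\Omega_2)u|=2|u^TDu|\le2\sqrt{(u^TWu)\,Q}\le4\sqrt{LQ}.
\]
Third, $|\log\frac{1+z}{1-z}|=2\log(1+|z|)-\log(1-z^2)$ for $|z|<1$. With
\eqref{eq:J} this gives
\[
\bigl|\log|\Omega_1|-\log|\Omega_2|\bigr|
\le2\sum_i|e_i|+2J\le2\sqrt{2pJ}+2J\le9\sqrt{LJ}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:gain}, the square of the sum of
these three bounds is at most $(64+64+162)L\gamma$.
\end{proof}

\begin{lemma}\label{lem:glasso}
Let $S,\Sigma$ be symmetric with $\|S-\Sigma\|_\infty\le\lambda/2$. Let
$\hat\Omega$ minimize $\tr(S\Omega)-\log|\Omega|+\lambda\|\Omega\|_1$ over
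$\Lambda_L$, and put $\rho(\Omega)=\tr(\Sigma\Omega)-\log|\Omega|$. Then
\[
\rho(\hat\Omega)\le\rho(\Omega)+50\,\Psi(\Omega,\lambda)
\qquad\text{for all }\Omega\in\Lambda_L .
\]
\end{lemma}

\begin{proof}
Put $\Delta=\hat\Omega-\Omega$, $r_i=r_i(\Omega)$ and
$\mathcal{B}(\Omega,\hat\Omega)
=\tr(\hat\Omega^{-1}\Omega)-\log|\hat\Omega^{-1}\Omega|-p$. Then
\[
\rho(\hat\Omega)-\rho(\Omega)+\mathcal{B}(\Omega,\hat\Omega)
=\tr[(\Sigma-\hat\Omega^{-1})\Delta].
\]
Optimality over the convex set $\Lambda_L$ gives
$\tr[(S-\hat\Omega^{-1})\Delta]\le\lambda(\|\Omega\|_1-\|\hat\Omega\|_1)$. Also
$\tr[(\Sigma-S)\Delta]\le\frac\lambda2\|\Delta\|_1$ and
$|\Delta_{ij}|+|\Omega_{ij}|-|\hat\Omega_{ij}|
\le2\min\{|\Delta_{ij}|,|\Omega_{ij}|\}$. Thus
\begin{equation}\label{eq:basic}
\rho(\hat\Omega)-\rho(\Omega)\le
2\lambda\sum_{i,j}\min\{|\Delta_{ij}|,|\Omega_{ij}|\}
-\frac\lambda2\|\Delta\|_1-\mathcal{B}(\Omega,\hat\Omega).
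\end{equation}

Let $\mathcal{I}=\{i:r_i(\Delta)\le8r_i\}$. The pairs outside
$\mathcal{I}\times\mathcal{I}$ contribute at most
$4\lambda\sum_{i\notin\mathcal{I}}r_i\le\frac\lambda2\|\Delta\|_1$ to the first
term, and are cancelled by the second term. If $\mathcal{I}$ is empty, we are
done.

Otherwise, note that $\mathcal{B}(\Omega,\hat\Omega)$ equals
$2\KL(N(0,\Omega)\,\|\,N(0,\hat\Omega))$, where the two matrices are used as
covariances. It can only decrease on passing to the marginals on $\mathcal{I}$.
Let $\varphi(t)=-\log|(\Omega+t\Delta)_{\mathcal{I}\mathcal{I}}|$. For
$0\le t\le1$ we have
$0\prec(\Omega+t\Delta)_{\mathcal{I}\mathcal{I}}
\preceq(1+8t)\operatorname{diag}(r_i)_{i\in\mathcal{I}}$. By \eqref{eq:mono},
\[
\mathcal{B}(\Omega,\hat\Omega)\ge\varphi(0)-\varphi(1)+\varphi'(1)
=\int_0^1t\varphi''(t)\,dt
\ge\int_0^1\frac{t\,dt}{(1+8t)^2}\sum_{i,j\in\mathcal{I}}
\frac{\Delta_{ij}^2}{r_ir_j}.
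\]
The last integral equals $(\log9-8/9)/64>1/50$. Hence the right side of
\eqref{eq:basic} is at most
\[
\sum_{i,j\in\mathcal{I}}\Bigl(2\lambda\min\{|\Delta_{ij}|,|\Omega_{ij}|\}
-\frac{\Delta_{ij}^2}{50r_ir_j}\Bigr)
\le\sum_{i,j}\min\{2\lambda|\Omega_{ij}|,\,50\lambda^2r_ir_j\}.\qedhere
\]
\end{proof}

Next we bound the effect of clipping. Put $\xi_j=Y_j^2I(|Y_j|>1)$, so that
$\E\xi_j\le1/n$. Let $\|\mu\|_\infty\le1$. The products
$(Y_i-\mu_i)(Y_j-\mu_j)$ and $(\bar Y_i-\mu_i)(\bar Y_j-\mu_j)$ agree unless
$\max\{|Y_i|,|Y_j|\}>1$. In that case each has absolute value at most
$4(\xi_i+\xi_j)$. Hence
\begin{equation}\label{eq:clip}
|\ell((\mu,\Omega);Y)-\ell((\mu,\Omega);\bar Y)|\le16\sum_jr_j(\Omega)\xi_j .
\end{equation}
For $\hat g_T$, the $j$th row sum at any $x$ is at most
$\sum_{A\in\Pi(T)}r_j(\hat\Omega_A)$, which does not depend on $x$. Together
with the row sum bound of Lemma~\ref{lem:mid}, this gives, for all $T,T'$,
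\begin{equation}\label{eq:clip2}
|(R-\bar R)(\hat g_T)|\le\frac{16Lm_T}n,\qquad
|(R-\bar R)(\hat g_T\oplus\hat g_{T'})|\le\frac{16L(m_T+m_{T'})}n .
\end{equation}

\begin{lemma}\label{lem:fixed}
Fix $T_0\in\T$ and $f\in\F_L(T_0)$. With probability at least $1-\delta/2$,
\[
\bar R(\hat g_{T_0})\le R(f)+C\,\Phi(T_0,f).
\]
\end{lemma}

\begin{proof}
Put $t=\log(64p^2n/\delta)$. Call a leaf of $T_0$ \emph{large} if
$\pi_A>0$ and $n\pi_A\ge8t_A$. Since $t_A\le t$ when $\pi_A\ge1/n$, every other
leaf has $\pi_A\le8t/n$. The loss of $f$ is at least $-L$, so by
\eqref{eq:range} such a leaf contributes at most $88Lt/n$ to
$\bar R(\hat g_{T_0})-R(f)$.

For a large leaf, Chernoff's bound gives
$\P(n_A<n\pi_A/2)\le e^{-n\pi_A/8}\le\delta\pi_A/64$. Thus, outside an event of
probability $\delta/64$, all large leaves satisfy
\begin{equation}\label{eq:a}
a_A\le\frac{2t_A}{n\pi_A}\le\frac14 .
\end{equation}
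Condition on which leaf contains each training point, and assume \eqref{eq:a}.
The training responses in $A$ are then independent draws from the law of $Y$
given $X\in A$. Let $\bar\mu$ and $\Sigma$ be the mean and covariance of
$\bar Y$ under this law. We drop the subscript $A$ from
$a,\nu,\hat\nu,\lambda,\hat\mu$ and $S$, and note that $\nu\le1$.

Apply \eqref{eq:bern} with $s=n_Aa$ to both tails of $\bar Y_i\bar Y_j$,
$\bar Y_j^4$ and $\bar Y_j$, and apply Hoeffding's inequality to both tails of
$\bar Y_j$. The total failure probability is at most
$8p^2e^{-n_Aa}=\delta n_A/(4n)$, which sums over the leaves to at most
$\delta/4$. Outside these events, the sample averages of $\bar Y_i\bar Y_j$ and
$\bar Y_j^4$ are within $\sqrt{2\nu a}+a$ of their means, and
\[
\|\hat\mu-\bar\mu\|_\infty\le
\min\bigl\{\sqrt{2\nu^{1/2}a}+a,\ \sqrt{2a}\bigr\}.
\]
In particular $|\hat\nu-\nu|\le\nu/2+2a$. This gives $\nu\le2\hat\nu+4a$ and
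$\lambda\le C(\sqrt{\nu a}+a)$. Since $\|\bar\mu\|_\infty\le\nu^{1/4}$, we have
$\|\hat\mu\hat\mu^T-\bar\mu\bar\mu^T\|_\infty\le2\sqrt{2\nu a}+4a$. Therefore
\[
\|S-\Sigma\|_\infty\le3\sqrt{2\nu a}+5a\le6\sqrt{\hat\nu a}+14a\le\lambda/2 .
\]
By \eqref{eq:a}, $\lambda\le C\max\{\eta_A,a\}$, so
$\Psi(\Omega_A,\lambda)\le C\Psi(\Omega_A,\eta_A)+CLa$.
Lemma~\ref{lem:glasso} now gives
\begin{align*}
\E[\ell(\hat\theta_A;\bar Y)I(X\in A)]
&=\pi_A\rho(\hat\Omega_A)
+\pi_A(\hat\mu-\bar\mu)^T\hat\Omega_A(\hat\mu-\bar\mu)\\
&\le\pi_A\rho(\Omega_A)+C\pi_A\Psi(\Omega_A,\eta_A)+CLt/n,
\end{align*}
where the expectation is over a new pair $(X,Y)$.

It remains to compare $\pi_A\rho(\Omega_A)$ with the risk of $f$ on $A$. By
\eqref{eq:clip},
\[
\pi_A\rho(\Omega_A)\le\E[\ell((\bar\mu,\Omega_A);Y)I(X\in A)]+16L/n .
\]
Let $\mu^0=\E[Y\mid X\in A]$. Then $\|\mu^0-\bar\mu\|_\infty\le1/(n\pi_A)$.
Replacing $\bar\mu$ by $\mu^0$ in the last display lowers the expectation by
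$\pi_A(\mu^0-\bar\mu)^T\Omega_A(\mu^0-\bar\mu)\le L/n$. Replacing $\mu^0$ by
$\mu_A$ can only raise it. Summing over the leaves proves the lemma.
\end{proof}

We can now prove the theorem. Its right side is deterministic and finite, and
$\Phi\ge L/(2n)$. It is therefore enough to prove the bound for one fixed pair
$(T_0,f)$, and then to apply it to a pair within $L/n$ of the infimum.

Condition on $\mathcal{D}_1$. Let $P$ denote expectation over a new pair, and
$P_n$ the average over $\mathcal{D}_2$. Write
$\ell_T=\ell(\hat g_T(X);\bar Y)$ and
$\gamma_{T,T'}=\gamma(\hat g_T(X),\hat g_{T'}(X);\bar Y)$. For $T,T'\in\T$
define
\[
U_{T,T'}=\tfrac12(\ell_T+\ell_{T'})-\ell_{T_0}
+\tfrac12(\gamma_{T,T_0}-\gamma_{T,T'}),\qquad
G_{T,T'}=\gamma_{T,T_0}+\gamma_{T,T'} .
\]
By the definition of the gain,
\begin{equation}\label{eq:PU}
PU_{T,T'}=\bar R(\hat g_T\oplus\hat g_{T'})-\bar R(\hat g_{T_0})
+\tfrac12PG_{T,T'} .
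\end{equation}
The loss terms in $U_{T,T'}$ equal
$(\ell_T-\ell_{T_0})+\frac12(\ell_{T'}-\ell_T)$. Lemma~\ref{lem:mid} and
\eqref{eq:range} therefore give $|U_{T,T'}|\le17L$ and
\[
|U_{T,T'}|\le\bigl(\tfrac32\sqrt{300}+\tfrac12\sqrt{11}\bigr)\sqrt{LG_{T,T'}}
\le28\sqrt{LG_{T,T'}} .
\]

Put $c_T=m_T\log(8d)$, a code length of the kind used in \cite{SN}. There are
at most $(4d)^{m-1}$ trees with $m$ leaves, so $\sum_Te^{-c_T}\le1$. Apply
\eqref{eq:bern} with $s=c_T+c_{T'}+\log(2/\delta)$, and use
$\sqrt{zz'}\le z/4+z'$. With probability at least $1-\delta/2$, for all $T,T'$,
\begin{equation}\label{eq:dev}
PU_{T,T'}\le P_nU_{T,T'}+\tfrac14PG_{T,T'}
+\frac{1600L}n\bigl(c_T+c_{T'}+\log(2/\delta)\bigr).
\end{equation}
Compare $\hat T_1$ and $\hat T_2$ with $T_0$ in their respective criteria, and
average the two inequalities. This gives
\[
P_nU_{\hat T_1,\hat T_2}
\le\pen(T_0)-\frac{2000L}n\bigl(c_{\hat T_1}+c_{\hat T_2}\bigr).
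\]
Combining this with \eqref{eq:PU}, \eqref{eq:dev} and $G_{T,T'}\ge0$, we obtain
\[
\bar R(\hat f)+\frac{400L}n\bigl(c_{\hat T_1}+c_{\hat T_2}\bigr)
\le\bar R(\hat g_{T_0})+\pen(T_0)+\frac{1600L\log(2/\delta)}n .
\]
By \eqref{eq:clip2}, the left side is at least $R(\hat f)$. On the event of
Lemma~\ref{lem:fixed}, the right side is at most $R(f)+C\Phi(T_0,f)$. \qed

\subsection{Proof of Corollary~\ref{cor}}

The sum in the definition of $\Phi$ is at most
\begin{equation}\label{eq:two}
\min\Bigl\{\frac L{\sqrt n}\sum_A\sqrt{\pi_A\nu_At_A},\
\frac{L^2}n\sum_A\nu_At_A\Bigr\},
\end{equation}
where both sums run over leaves with $\pi_A\ge1/n$. On these leaves
$t_A\le C\log(np/\delta)$.

Under \eqref{eq:subg} we have
$\P(Y_j^2>\sigma^2z\mid X\in A)\le\min\{1,2e^{-z}/\pi_A\}$. Integration gives
$\nu_A\le C\sigma^4\log^2(e/\pi_A)$, which yields the second entry of the
minimum in (a). For the first, put $z_A=1+\log_+(1/(m\pi_A))$. Then
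\[
\log(e/\pi_A)\le z_A\log(em),\qquad t_A\le Cz_A\log(emp/\delta),\qquad
\sqrt{\pi_A}\,z_A^{3/2}\le\sqrt{\pi_A}+C/\sqrt m .
\]
Since $\sum_A\sqrt{\pi_A}\le\sqrt m$, part (a) follows.

For (b), use $\nu_A\le\nu$ and
$\sum_A\sqrt{\pi_At_A}\le(m\sum_A\pi_At_A)^{1/2}
\le(m\log(64p^2m/\delta))^{1/2}$. For (c), at most $(k+1)p$ terms of
$\Psi(\Omega_A,\eta)$ are nonzero, and each is at most $\eta^2M^2$. Hence
$M^2(k+1)p$ may replace $L^2$ in \eqref{eq:two}. \qed

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}

Fix $(T_0,f)$ as before, and use \eqref{eq:dev} with $(T,T')=(\hat T_1,T_0)$.
For this pair $U=\frac12(\ell_{\hat T_1}-\ell_{T_0})$, so
$P_nU\le\frac12(\pen(T_0)-\pen(\hat T_1))$. Also
\[
PG=\bar R(\hat g)+\bar R(\hat g_{T_0})-2\bar R(\hat g\oplus\hat g_{T_0}).
\]
Multiplying \eqref{eq:dev} by four and rearranging gives
\[
\bar R(\hat g)+\frac{1600Lc_{\hat T_1}}n\le
3\bar R(\hat g_{T_0})-2\bar R(\hat g\oplus\hat g_{T_0})
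+\frac{CL}n\bigl(c_{T_0}+\log(2/\delta)\bigr).
\]
By Lemma~\ref{lem:mid}, $\hat g\oplus\hat g_{T_0}\in\F_{5L/4}(T)$, where $T$ is
the common refinement of $\hat T_1$ and $T_0$. Hence
$R(\hat g\oplus\hat g_{T_0})\ge R^\circ$. By \eqref{eq:clip2}, passing from
$\bar R$ to $R$ for $\hat g$ and $\hat g\oplus\hat g_{T_0}$ costs at most
$(48m_{\hat T_1}+32m_{T_0})L/n$. This leaves at least
$1000Lc_{\hat T_1}/n=\frac14\pen(\hat T_1)$ on the left.
Lemma~\ref{lem:fixed} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

The upper bounds follow from Theorem~\ref{thm:main} and
Corollary~\ref{cor}(b),(c) with $\tau=\nu=1$, because
$m\log p\le n\le p^{3/2}$ in (a) and (b). The lower bounds use the usual
reduction to testing; see \cite{RT} for its use with sparse covariance
matrices.

\begin{lemma}\label{lem:test}
Let $P_1,\dots,P_V$, with $V\ge2$, be laws under which $X$ is uniform and
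$\E[Y\mid X]=0$. Suppose that their conditional covariances satisfy
$0\prec\Sigma_v(x)\preceq2qI_p$ and
\[
\E\|\Sigma_v(X)-\Sigma_{v'}(X)\|_F^2\ge32q^2s\qquad(v\ne v').
\]
Suppose also that some law $P_0$ satisfies $2n\KL(P_v\|P_0)<\frac16\log V$ for
all $v$. Let $R_v$ be the risk under $P_v$, and let
$R_v^*=p+\E\log|\Sigma_v(X)|$ be its minimum. Then for every estimator
$\tilde f$ there is a $v$ such that $R_v(\tilde f)-R_v^*\ge s$ with probability
at least $1/4$ under $P_v$.
\end{lemma}

\begin{proof}
Minimizing at each $x$ shows that
$R_v(f)+R_{v'}(f)\ge2p+2\E\log|(\Sigma_v+\Sigma_{v'})/2|$ for every $f$. Apply
\eqref{eq:J} to $\Sigma_v,\Sigma_{v'}$, and then \eqref{eq:mono}. This gives
\[
R_v(f)-R_v^*+R_{v'}(f)-R_{v'}^*
\ge\frac{\E\|\Sigma_v-\Sigma_{v'}\|_F^2}{16q^2}\ge2s .
\]
The events $\{R_v(\tilde f)-R_v^*<s\}$ are therefore disjoint, and one of them
has probability at most $1/V$ under $P_0$. If it had probability at least $3/4$
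under $P_v$, the data processing inequality would give
\[
2n\KL(P_v\|P_0)\ge\frac34\log\frac{3V}4+\frac14\log\frac V{4(V-1)}
\ge\frac16\log V,
\]
a contradiction. For the last step, the middle expression exceeds $0.13$ when
$V=2$, and exceeds $\frac34\log V-0.57$ when $V\ge3$.
\end{proof}

Consider words of length $\kappa$ over an alphabet of size $\mathsf a$. A
Hamming ball of radius $\kappa/16$ contains at most
$(16e\,\mathsf a)^{\kappa/16}\le(2^6\mathsf a)^{\kappa/16}$ words. By greedy
selection, any set $\mathcal{W}$ of words has a subset with pairwise distances
greater than $\kappa/16$ and size at least
\begin{equation}\label{eq:pack}
|\mathcal{W}|\,(2^6\mathsf a)^{-\kappa/16}.
\end{equation}
Let $m'$ be the largest power of two not exceeding $m/2$, so that $m'>m/4$. Cut
$[0,1]^d$ into $m'$ equal slabs along the first coordinate, and let $X$ be
uniform.

\medskip\noindent
{\bf Case 1: The graphs are unknown.} Fix an integer $1\le h\le p/2$ and put
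$b=\lfloor p/(2h)\rfloor$. Then $hb\ge p/4\ge16$ and $(2b)^2\ge p/h$. Consider
the $hb\times hb$ matrices $Z$ made of $h^2$ blocks, each a signed permutation
matrix of order $b$. Let $\Xi$ be the matrix
$\bigl(\begin{smallmatrix}0&Z\\Z^T&0\end{smallmatrix}\bigr)$, padded with zeros
to order $p$. Each row of $\Xi$ has at most $h$ nonzero entries, and
$\|\Xi\|_F^2=2h^2b$. There are $(2^bb!)^{h^2}\ge(4b)^{h^2b/2}$ such matrices.

We use the following case of \cite[Theorem 1.1 and Corollary 3.2]{BvH}. Let a
symmetric matrix of order $p$ have a fixed support with at most $h$ entries per
row, and independent uniform signs on that support up to symmetry. Then its
expected operator norm is at most $C(\sqrt h+\sqrt{\log p})$. By Markov's
inequality, at least half of our matrices satisfy
$\|\Xi\|_{\rm op}^2\le C(h+\log p)$. We keep only those.

Assign one such matrix to each slab, which gives a function $\Xi(x)$. Record
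the position and sign of the nonzero entry in each row of each block. This
encodes $\Xi(\cdot)$ as a word of length $\kappa=m'h^2b\ge16m'$ over an alphabet
of size $2b$. There are at least $2^{-m'}(4b)^{\kappa/2}$ such words. By
\eqref{eq:pack}, we can choose $V\ge(2b)^{7\kappa/16}$ of them at pairwise
distance greater than $\kappa/16$. Each differing letter adds at least $4$ to
the squared Frobenius distance on its slab, so
\[
\E\|\Xi_v(X)-\Xi_{v'}(X)\|_F^2\ge h^2b/4\qquad(v\ne v').
\]

Let $\epsilon>0$ satisfy
\begin{equation}\label{eq:eps}
\epsilon^2\le c_0\min\Bigl\{\frac{m\log(p/h)}n,\ \frac1{h+\log p}\Bigr\},
\end{equation}
where $c_0$ is a small universal constant. We may then assume that
$\epsilon^2\|\Xi_v(x)\|_{\rm op}^2\le1/512$. Put
$\epsilon'=\sin(\pi\epsilon/2)\le2\epsilon$. Under $P_v$, given $X=x$, let $Y$
be the vector of signs of a $N(0,I_p+\epsilon'\Xi_v(x))$ vector. The signs of
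two standard normal variables with correlation $z$ have correlation
$\frac2\pi\arcsin z$. Hence $\Sigma_v=I_p+\epsilon\Xi_v$.

Under $P_0$, let $Y$ consist of independent uniform signs, independent of $X$.
By data processing, and since $z-\log(1+z)\le z^2$ for $|z|\le1/2$,
\[
\KL(P_v\|P_0)\le\tfrac12\epsilon'^2\,\E\|\Xi_v(X)\|_F^2\le4\epsilon^2h^2b .
\]
Since $\log V\ge c\,mh^2b\log(p/h)$, Lemma~\ref{lem:test} applies for small
$c_0$, with $q=1$ and $s=\epsilon^2h^2b/128$.

The competitor $f_v=(0,I_p-\epsilon\Xi_v)$ has $m'$ leaves, degree at most $h$
and row sums at most $1+h\epsilon$. Let $z_i\le1/512$ be the eigenvalues of
$\epsilon^2\Xi_v(X)^2$. Then
\[
R_v(f_v)-R_v^*=\E\sum_i\bigl(-z_i-\log(1-z_i)\bigr)
\le\E\sum_iz_i^2\le\frac{2\epsilon^2h^2b}{512}=\frac s2 .
\]
Consequently, if \eqref{eq:eps} holds, $h\le k$ and $1+h\epsilon\le M$, then
\begin{equation}\label{eq:low1}
\mathcal{E}(\F_{m,L})\ge\mathcal{E}(\mathcal{S}_{m,M,k})
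\ge s/2\ge\epsilon^2hp/1024 .
\end{equation}

For (a) and (b), put $\eta=\sqrt{m\log p/n}\le1/M$,
$h=\min\{k,\lfloor M/(2\eta)\rfloor\}$ and $\epsilon=c\eta$. The hypotheses
give $1\le h\le p^{3/4}/2$ and $\eta^2(h+\log p)\le2$. So for small $c$,
\eqref{eq:eps} holds and $1+h\epsilon\le M$. Then \eqref{eq:low1} is at least
$cp\min\{k\eta^2,M\eta\}$, which gives the first term of (b). For $k=p$ we have
$h=\lfloor M/(2\eta)\rfloor$, and the bound is $cL\eta$, the first term of (a).

For (c), take $k=p$, $h=\lfloor\min\{p/2,\sqrt{n/m}\}\rfloor$ and
$\epsilon^2=cm/n$. The conditions of \eqref{eq:low1} again hold for small $c$,
and it gives the first term of (c).

\medskip\noindent
{\bf Case 2: The splitting variables are unknown.} On each slab choose a
coordinate $j\in\{2,\dots,d\}$ and a sign, and put
$\chi(x)=\pm(2I(x_j>1/2)-1)$ there. These choices are words of length $m'$ over
an alphabet of size $2(d-1)\ge d$. On a slab where two words differ, the mean
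squared difference of the two functions is at least $2$. By \eqref{eq:pack},
there are $V\ge d^{9m'/16}>1$ functions $\chi_v$ with
$\E(\chi_v(X)-\chi_{v'}(X))^2\ge1/8$ for $v\ne v'$.

Put $q=2/M\le1/2$ and $\epsilon^2=cMm\log d/n\le1/4$. Under $P_v$, given $X=x$,
let $Y$ be a vector of independent uniform signs with probability
$q(1+\epsilon\chi_v(x))$, and let $Y=0$ otherwise. Define $P_0$ in the same way
with $\epsilon=0$. Then $\Sigma_v=q(1+\epsilon\chi_v)I_p$. Bounding the
divergence by the chi-square divergence of the two Bernoulli laws gives
\[
\KL(P_v\|P_0)\le\frac{q\epsilon^2}{1-q}\le\frac{4c\,m\log d}n .
\]
For small $c$, Lemma~\ref{lem:test} applies with $s=p\epsilon^2/256$. The
minimizer $(0,\Sigma_v^{-1})$ of $R_v$ has $2m'\le m$ leaves, and its precision
matrices are diagonal with entries at most $M$. Hence
\[
\mathcal{E}(\F_{m,L})\ge\mathcal{E}(\mathcal{S}_{m,M,k})\ge c\,Lm\log d/n .
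\]
The larger of the bounds from the two cases is at least their average, and the
theorem follows. \qed

\begin{thebibliography}{99}

\bibitem{Aud} Audibert, J.-Y. (2008). Progressive mixture rules are deviation
suboptimal. In \emph{Advances in Neural Information Processing Systems 20}.

\bibitem{BvH} Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic
bounds on the norm of random matrices with independent entries.
\emph{Ann. Probab.} {\bf 44} 2479--2506.

\bibitem{BSRM} Blanchard, G., Sch\"afer, C., Rozenholc, Y. and M\"uller, K.-R.
(2007). Optimal dyadic decision trees. \emph{Mach. Learn.} {\bf 66} 209--241.

\bibitem{BLM} Boucheron, S., Lugosi, G. and Massart, P. (2013).
\emph{Concentration Inequalities}. Oxford University Press.

\bibitem{CG} Chatterjee, S. and Goswami, S. (2021). Adaptive estimation of
multivariate piecewise polynomials and bounded variation functions by optimal
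decision trees. \emph{Ann. Statist.} {\bf 49}. arXiv:1911.11562.

\bibitem{CL} Cohen, S. and Le Pennec, E. (2011). Conditional density estimation
by penalized likelihood model selection and applications. arXiv:1103.2021.

\bibitem{DRZ} Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal
learning using greedy $Q$-aggregation. \emph{Ann. Statist.} {\bf 40}
1878--1905.

\bibitem{FWZ} Fan, J., Wang, W. and Zhu, Z. (2021). A shrinkage principle for
heavy-tailed data: High-dimensional robust low-rank matrix recovery.
\emph{Ann. Statist.} {\bf 49}.

\bibitem{GL} Ga\"{\i}ffas, S. and Lecu\'e, G. (2011). Hyper-sparse optimal
aggregation. \emph{J. Mach. Learn. Res.} {\bf 12} 1813--1833.

\bibitem{JG} Jankov\'a, J. and van de Geer, S. (2018). Inference in
high-dimensional graphical models. arXiv:1801.08512.

\bibitem{KLT} Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011).
Nuclear-norm penalization and optimal rates for noisy low-rank matrix
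completion. \emph{Ann. Statist.} {\bf 39} 2302--2329.

\bibitem{LR} Lecu\'e, G. and Rigollet, P. (2014). Optimal learning with
$Q$-aggregation. \emph{Ann. Statist.} {\bf 42} 211--224.

\bibitem{LCLW} Liu, H., Chen, X., Lafferty, J. and Wasserman, L. (2010).
Graph-valued regression. arXiv:1006.3972.

\bibitem{ZLiu} Liu, Z. (2015). Graphical exponential screening.
arXiv:1503.02698.

\bibitem{RWRY} Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B.
(2011). High-dimensional covariance estimation by minimizing
$\ell_1$-penalized log-determinant divergence. \emph{Electron. J. Stat.}
{\bf 5} 935--980.

\bibitem{RT} Rigollet, P. and Tsybakov, A. B. (2012). Estimation of covariance
matrices under sparsity constraints. arXiv:1205.1210.

\bibitem{RBLZ} Rothman, A. J., Bickel, P. J., Levina, E. and Zhu, J. (2008).
Sparse permutation invariant covariance estimation. \emph{Electron. J. Stat.}
{\bf 2} 494--515.

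\bibitem{SN} Scott, C. and Nowak, R. D. (2006). Minimax-optimal classification
with dyadic decision trees. \emph{IEEE Trans. Inform. Theory} {\bf 52}
1335--1353.

\bibitem{Wie} Wiesel, A. (2012). Geodesic convexity and covariance estimation.
\emph{IEEE Trans. Signal Process.} {\bf 60}.

\bibitem{XGT} Xu, Z., Ghosh, S. and Tan, Y. S. (2026). On the statistical
optimality of optimal decision trees. arXiv:2603.05340.

\bibitem{ZL} Zhang, J. and Li, Y. (2023). High-dimensional Gaussian graphical
regression models with covariates. \emph{J. Amer. Statist. Assoc.} {\bf 118}.

\bibitem{ZLW} Zhou, S., Lafferty, J. and Wasserman, L. (2010). Time varying
undirected graphs. \emph{Mach. Learn.} {\bf 80}.

\end{thebibliography}
\end{document}
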